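# A Stronger Well-Founded Semantics for Prioritized Logic Programs in Quadratic Time

Claude

*Autonomous unpublished manuscript*

**Abstract**

Brewka's well-founded semantics for prioritized logic programs tests rules for safeness one at a time. Its published time bound is cubic, and some answer sets cannot be derived under any choice of preferences. The natural remedy, testing sets of rules, was set aside as intractable. We show that for finite propositional programs one can admit sets of rules and also lower the time bound. We define a semantics whose conclusions include those of Brewka and those of Schaub and Wang. It can be computed in time $O(nm)$ for a program with $n$ rules and size $m$, with dynamic or with static preferences. For static preferences, time $O(m^{2-\varepsilon})$ is impossible unless the Strong Exponential Time Hypothesis fails. The conclusions are correct for a set version of Brewka's priority preserving answer sets, and every consistent answer set is obtained from suitable preferences. A still stronger variant, in which the rules of a set may cooperate arbitrarily, is also computable in polynomial time.

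## 1. Introduction: Why Sets of Rules are Needed

Well-founded semantics is efficient but cautious: when defaults are in conflict it applies none of them. Preferences help to settle such conflicts. Brewka (1996) showed how to combine well-founded reasoning with preferences that the program itself derives. In his approach a rule may disregard less preferred opponents, provided that applying the rule defeats them.

Conflicts, however, often involve several rules on each side. The following program is due to Brewka:

$$n_1: b \leftarrow not\ a \qquad n_2: c \leftarrow not\ b \qquad n_3: d \leftarrow not\ c \qquad n_4: a \leftarrow not\ d$$

Its answer sets are $\{b,d\}$ and $\{a,c\}$. If $n_1$ and $n_3$ are both preferred to $n_2$ and $n_4$, we expect $b$ and $d$. But $n_1$ does not defeat its opponent $n_4$, and $n_3$ does not defeat its opponent $n_2$. Each needs the help of the other, and so nothing is derived.

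Brewka's semantics, and the later one of Schaub and Wang (2002), thus have two drawbacks:

1. Some answer sets cannot be selected by preferences. Brewka observed that sets of rules would have to be considered, and rejected this because exponentially many sets would need checking.
2. The time bound given for both is $O(n^3)$, whereas well-founded semantics without preferences takes quadratic time.

We remove both drawbacks. The idea is to define safeness of sets in such a way that safe sets are closed under union. There is then a greatest safe set, which can be found by elimination. The same elimination tests all rules simultaneously, which is why the stronger semantics admits a faster algorithm.

We obtain two semantics, $WFS^{ch}$ and $WFS^{set}$. For finite propositional programs with $n$ rules and $m$ occurrences of literals we prove the following.

- **Strength.** $WFS^{ch}$ contains the conclusions of both earlier semantics, in general strictly, and is contained in $WFS^{set}$ (Proposition 1 and Section 4).
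- **Time.** $WFS^{ch}$ can be computed in time $O(nm)$, which is $O(n^2)$ for rules of bounded length (Proposition 2). The same bound holds for $WFS^{set}$ on programs in Brewka's format, whose size includes the transitivity rules for preferences. For an externally given order $WFS^{set}$ remains polynomial (Proposition 3), and the quadratic exponent for $WFS^{ch}$ is optimal under the Strong Exponential Time Hypothesis (Proposition 4).
- **Correctness.** The conclusions belong to every consistent answer set that preserves priorities for sets of rules (Proposition 5). For static orders these include the preferred answer sets of Wang, Zhou, and Lin (2000) (Proposition 6). If the order is total and such a preferred answer set exists, both semantics yield exactly this set (Proposition 7).
- **Completeness.** The consistent sets of conclusions obtainable by ordering the rules of a program are exactly its partial answer sets. In particular, every consistent answer set can be obtained (Proposition 8).

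Section 2 reviews the earlier definitions. Section 3 introduces safe sets, and Section 4 applies them to a legal example. Section 5 treats complexity and Section 6 the relation to answer sets. Section 7 discusses related work.

## 2. Well-Founded Semantics for Prioritized Programs

A program $R$ is a finite nonempty set of rules

$$c \leftarrow a_1,\dots,a_p,\ not\ b_1,\dots,\ not\ b_q$$

over propositional literals. For such a rule $r$ we write $h(r)=c$, $B^+(r)=\{a_1,\dots,a_p\}$ and $B^-(r)=\{b_1,\dots,b_q\}$. The rule is *strict* if $q=0$, and $R^0$ is the set of strict rules. A set of literals $X$ *defeats* $r$ if it meets $B^-(r)$. The set of rules not defeated by $X$ is $R_X$.

For a set of rules $Y$, $Cl(Y)$ is the least set of literals closed under $Y$ when weakly negated preconditions are ignored. $Cn(Y)$ is $Cl(Y)$ if this set is consistent, and the set $Lit$ of all literals otherwise. A consistent set $A$ is an answer set iff $A=Cl(R_A)$ (Gelfond & Lifschitz, 1990). We consider only consistent answer sets.

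**Definition 1** *A prioritized program $P$ is a program $R$ with preferences of one of two kinds.*

- *Dynamic (Brewka, 1996): a partial injective function $name$ assigns names to rules, and $R$ contains all ground instances, over the names, of*
$$N_1\prec N_3 \leftarrow N_1\prec N_2,\ N_2\prec N_3 \qquad\text{and}\qquad \neg(N_2\prec N_1)\leftarrow N_1\prec N_2 .$$
*We write $t\prec_X r$ if the literal $name(t)\prec name(r)$ belongs to $X$.*
- *Static: a strict partial order $\prec$ on $R$ is given separately, and $\prec_X$ is this order for every $X$. A rule counts as named if it occurs in a pair of the order.*

In both cases $t\prec_X r$ means that $t$ is the preferred rule.

A *base* is a set $Y$ with $R^0\subseteq Y\subseteq R$. It is *consistent* if $Cl(Y)$ is. We abbreviate $\prec_{Cl(Y)}$ to $\prec_Y$. This relation grows with $Y$, and for a consistent base it is a strict partial order.

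Brewka's semantics uses the sets

$$Dom^{pr}_{X,Y}(r)=\{r'\in R\mid r\prec_X r' \text{ and } Cl(Y\cup\{r\}) \text{ defeats } r'\}.$$

Given $X$, let $Q_0=\emptyset$, and let $Q_i$ consist of the rules $r$ not defeated by $Cl(R_X\setminus Dom^{pr}_{X,Q_{i-1}}(r))$. Then $WFS^{pr}(P)$ is the least fixpoint of the monotone operator $\Gamma^{pr}(X)=Cn(\bigcup_i Q_i)$.

Schaub and Wang (2002) treat static programs. Given $X$, let $U=Cn(R_X)$. Say that a rule $r$ *discounts* a literal $l$ at $Z$ if every rule $r'$ with $h(r')=l$ and $B^+(r')\subseteq U$ satisfies $r\prec r'$ and is defeated by $Z\cup\{h(r)\}$. Let $Z_0=\emptyset$. If $Z_j$ is inconsistent, let $Z_{j+1}=Lit$. Otherwise let $Z_{j+1}$ consist of the heads of the rules $r$ that satisfy $B^+(r)\subseteq Z_j$ and discount at $Z_j$ every literal in $B^-(r)\cap U$. Then $WFS^{sw}(P)$ is the least fixpoint of the monotone operator $\Gamma^{sw}(X)=\bigcup_j Z_j$.

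## 3. Adding Sets of Rules

Suppose the rules of a base $Y$ have been accepted and we consider accepting a set $S$. We write $S_{\prec r}=\{t\in S\mid t\prec_Y r\}$ when $Y$ is clear from the context. An opponent may be disregarded if it is defeated by *those members of $S$ that are preferred to it*.

**Definition 2** *For a base $Y$ and $S\subseteq R$,*
$$Dom^{set}_Y(S)=\{r\in R\mid Cl(Y\cup S_{\prec r})\text{ defeats } r\}.$$

This covers the situation Brewka had in mind. If $Cl(Y\cup S)$ defeats every rule in a set $D$, and every rule in $S$ is preferred to every rule in $D$, then $D\subseteq Dom^{set}_Y(S)$. It is essential that Definition 2 covers more: different opponents may be defeated by different parts of $S$.

For our fastest algorithm we use a restricted version, in which a member of $S$ may build only on more preferred members. Let $C_Y(t)$ be the closure of $Y$ together with the fact $h(t)\leftarrow$.

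**Definition 3** *For a base $Y$, a set $T\subseteq R$ and a rule $r$, let*
$$K_Y(T,r)=Cl(Y)\cup\bigcup_{t\in T_{\prec r}}C_Y(t).$$
*$T$ is $Y$-supported if $B^+(t)\subseteq K_Y(T,t)$ for all $t\in T$. For $S\subseteq R$,*
$$Dom^{ch}_Y(S)=\{r\in R\mid K_Y(T,r)\text{ defeats } r\},$$
*where $T$ is the greatest $Y$-supported subset of $S$.*

The greatest supported subset exists because unions of supported sets are supported. The superscript stands for the chains of preferences along which support is passed. Both versions of $Dom_Y(S)$ contain all rules defeated by $Cl(Y)$, and both are monotone in $Y$ and in $S$.

**Lemma 1** *Let $Y$ be a consistent base and let $T$ be $Y$-supported. Then $K_Y(T,r)\subseteq Cl(Y\cup T_{\prec r})$ for every rule $r$, and $C_Y(t)\subseteq Cl(Y\cup T)$ for every $t\in T$. Consequently $Dom^{ch}_Y(S)\subseteq Dom^{set}_Y(S)$ for every $S$.*

**Proof:** We use induction on $r$ along $\prec_Y$. For $t\in T_{\prec r}$, the induction hypothesis and transitivity give
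$$B^+(t)\subseteq K_Y(T,t)\subseteq Cl(Y\cup T_{\prec t})\subseteq Cl(Y\cup T_{\prec r}).$$
So the last set contains $h(t)$, and hence $C_Y(t)$. This proves the first claim. It follows that $B^+(t)\subseteq Cl(Y\cup T)$ for each $t\in T$, which gives the second claim. The third is immediate from the first. $\square$

From now on $\sigma$ stands for either $set$ or $ch$.

**Definition 4** *A set $S\subseteq R$ is $(\sigma,Y)$-safe if $Cl(R\setminus Dom^\sigma_Y(S))$ defeats no member of $S$.*

The safe sets are the sets with $S\subseteq F^\sigma_Y(S)$, where
$$F^\sigma_Y(S)=\{r\in R\mid Cl(R\setminus Dom^\sigma_Y(S))\text{ does not defeat } r\}.$$
This map is monotone in $S$ and $Y$. By Tarski's (1955) theorem, the union $SAFE^\sigma(Y)$ of all $(\sigma,Y)$-safe sets is therefore itself safe and is the greatest fixpoint of $F^\sigma_Y$. It contains $R^0$ and is monotone in $Y$.

**Definition 5** *Let $Y_0=R^0$ and $Y_{i+1}=SAFE^\sigma(Y_i)$. Let $Y^\sigma$ be the limit of this increasing sequence. Then $WFS^\sigma(P)=Cn(Y^\sigma)$.*

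Thus $Y^\sigma$ is the least fixpoint of $SAFE^\sigma$ on bases. We will repeatedly use two consequences:

- **(A)** If $S$ is $(\sigma,Y)$-safe for a base $Y\subseteq Y^\sigma$, then $S\subseteq Y^\sigma$.
- **(B)** If $Y$ is a base with $SAFE^\sigma(Y)\subseteq Y$, then $Y^\sigma\subseteq Y$.

In the program of Section 1, the set $\{n_1,n_3\}$ dominates $n_2$ and $n_4$ in both senses. It is therefore safe, and we obtain $b$ and $d$. No earlier conclusions are lost:

**Proposition 1** *For every prioritized program, $WFS^{pr}(P)\subseteq WFS^{ch}(P)\subseteq WFS^{set}(P)$. For static programs also $WFS^{sw}(P)\subseteq WFS^{ch}(P)$.*

**Proof:** If $Y^{set}$ is inconsistent, then $WFS^{set}(P)=Lit$. Otherwise Lemma 1 gives $SAFE^{ch}(Y^{set})\subseteq SAFE^{set}(Y^{set})=Y^{set}$, and (B) yields $Y^{ch}\subseteq Y^{set}$.

For the other inclusions let $Y=Y^{ch}$ and $W=Cl(Y)$. We may assume that $W$ is consistent. It suffices to show that $\Gamma^{pr}(W)\subseteq W$ and $\Gamma^{sw}(W)\subseteq W$. Write $D(r)=Dom^{ch}_Y(\{r\})$. This set contains $R\setminus R_W$. If $B^+(r)\subseteq W$, then $\{r\}$ is supported, so $D(r)$ also contains every $r'$ with $r\prec_W r'$ that is defeated by $C_Y(r)$.

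For $\Gamma^{pr}(W)$ we show $Q_i\subseteq Y$ by induction. Let $r\in Q_i$. We have $Cl(Q_{i-1}\cup\{r\})\subseteq Cl(Y\cup\{r\})$. The latter set equals $C_Y(r)$ if $B^+(r)\subseteq W$, and equals $W$ otherwise. In both cases $Dom^{pr}_{W,Q_{i-1}}(r)\subseteq D(r)$. Hence
$$R\setminus D(r)\subseteq R_W\setminus Dom^{pr}_{W,Q_{i-1}}(r).$$
So $\{r\}$ is safe, and $r\in Y$ by (A).

For $\Gamma^{sw}(W)$ we show $Z_j\subseteq W$ by induction. Let $r$ contribute its head to $Z_{j+1}$, so that $B^+(r)\subseteq Z_j\subseteq W$. The set $V=Cl(R\setminus D(r))$ is contained in $U=Cn(R_W)$. Suppose $l\in V\cap B^-(r)$. Then $l=h(r')$ for some $r'\notin D(r)$ with $B^+(r')\subseteq V\subseteq U$. As $r$ discounts $l$, we have $r\prec r'$, and $r'$ is defeated by $Z_j\cup\{h(r)\}\subseteq C_Y(r)$. Thus $r'\in D(r)$, a contradiction. So $\{r\}$ is safe, $r\in Y$, and $h(r)\in W$. $\square$

The second inclusion can be strict. Take the rules
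$$t_1: x_1\leftarrow not\ y \qquad t_2: x_2\leftarrow not\ y \qquad r: y\leftarrow not\ z \qquad z\leftarrow x_1,x_2$$
with only $t_1\prec r$ and $t_2\prec r$. Then $WFS^{set}$ yields $\{x_1,x_2,z\}$, while $WFS^{ch}$ is empty.

## 4. A Legal Reasoning Example

The following case, with invented statutes, requires both derived preferences and sets of rules. A bank and a shipyard have claims on a ship. Under federal law the bank may enforce its mortgage unless the yard holds a lien, and the ship is auctioned unless the yard may retain it. Under state law the yard may retain the ship unless the mortgage is enforceable, and it holds a lien unless the ship is auctioned.

$$\begin{array}{ll}
F_1: \mathit{enforce}\leftarrow not\ \mathit{lien} & S_1: \mathit{retain}\leftarrow not\ \mathit{enforce}\\
F_2: \mathit{auction}\leftarrow not\ \mathit{retain} \qquad & S_2: \mathit{lien}\leftarrow not\ \mathit{auction}
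\end{array}$$

We add the facts $\mathit{fed}(F_i)$ and $\mathit{state}(S_i)$ for $i=1,2$. As in Brewka's example, precedence of the higher authority is a default, given by the ground instances of
$$d_1\prec d_2\leftarrow \mathit{fed}(d_1),\ \mathit{state}(d_2),\ not\ \neg(d_1\prec d_2).$$

At $Y_0$ no preference is known, and none of the four statutes is safe. The instances with $d_1=F_i$ and $d_2=S_j$ cannot be defeated, so they enter $Y_1$ and give $F_i\prec S_j$ for all $i,j$. Now $\{F_1,F_2\}$ dominates both state rules and enters $Y_2$. The federal rules are never dominated, so the state rules never become safe. Both semantics conclude *enforce* and *auction*.

In $WFS^{pr}$, the rule $F_1$ dominates only $S_1$ and is still threatened by $S_2$. Likewise $F_2$ dominates only $S_2$ and is threatened by $S_1$. No statute is applied. The same happens in $WFS^{sw}$ when the four preferences are given statically.

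## 5. Complexity

Let $n=|R|$, and let $m\ge n$ be the number of occurrences of literals in $R$. The schema instances of a dynamic program are counted, as in Brewka's analysis. The order of a static program is not counted. We use the usual random access model.

Dowling and Gallier (1984) compute $Cl(Y)$ in time $O(m)$ by keeping, for each rule, a count of its missing preconditions. The same counters maintain $Cl(Y)$ in *total* time $O(m)$ while $Y$ grows. Brewka's procedure computes $O(n^2)$ closures, and so takes time $O(n^2m)$, or $O(n^3)$ for rules of bounded length. We save a factor $n$ in two steps. We first test all rules in one pass, and then avoid inspecting most preferences during that pass.

Fix a consistent base $Y$. An *occurrence* is a pair $(r,a)$ with $a\in B^+(r)$ (a positive occurrence) or $a\in B^-(r)$ (a negative one). Positive and negative occurrences are kept distinct. An occurrence $(r,a)$ is *closed* if $a\in Cl(Y)$, and *open* otherwise. There is a *link* from a rule $t$ to an open occurrence $(r,a)$ if $t\prec_Y r$ and $a\in C_Y(t)$.

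Let $E$ be a set of links. We define three notions relative to $E$:

- $T$ is *$E$-supported* if every open positive occurrence in a rule of $T$ has an $E$-link from a member of $T$.
- $Dom_E(S)$ consists of the rules with a negative occurrence that is closed, or that has an $E$-link from the greatest $E$-supported subset of $S$.
- $S$ is *$E$-safe* if $Cl(R\setminus Dom_E(S))$ defeats no member of $S$.

As before, there is a greatest $E$-safe set $SAFE_E$. These notions are monotone in $E$. When $E$ contains all links, they are the notions of Definitions 3 and 4 for $\sigma=ch$.

**Lemma 2** *Given $Cl(Y)$ and $E$, the set $SAFE_E$ can be computed in time $O(m+|E|)$.*

**Proof:** Start with $S=T=R$ and $Q=\emptyset$. Apply the following steps as long as one of them changes something.

1. Remove from $T$ a rule with an open positive occurrence that has no $E$-link from $T$.
2. Add to $Q$ a rule all of whose negative occurrences are open and have no $E$-link from $T$.
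3. Remove from $S$ and from $T$ a rule defeated by $Cl(Q)$.

Let $S^*=SAFE_E$, and let $T^*$ be its greatest $E$-supported subset. The steps preserve
$$S^*\subseteq S,\qquad T^*\subseteq T\subseteq S,\qquad Q\subseteq R\setminus Dom_E(S^*).$$
For steps 1 and 2 this holds because $T^*$ is supported and contained in $T$. For step 3 it holds because $Cl(Q)\subseteq Cl(R\setminus Dom_E(S^*))$ defeats no member of $S^*$.

At termination $T$ is an $E$-supported subset of $S$. Since step 2 does not apply, $R\setminus Dom_E(S)\subseteq Q$. Since step 3 does not apply, $S$ is $E$-safe. Hence $S=S^*$.

For each open occurrence, keep a count of its $E$-links from $T$. For each rule, keep a count of its negative occurrences that are closed or still have such a link. Maintain $Cl(Q)$ incrementally. Since $T$ only shrinks and $Q$ only grows, every link and every occurrence is processed a constant number of times. $\square$

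There may be about $nm$ links, so using all of them in every round would be too slow. We adapt the hierarchical sparsification that Chatterjee and Henzinger (2012) used for Büchi games. Keep the links from each rule in a list, and let $E_d$ contain the first $d$ links of every list, or the whole list if it is shorter. Then $|E_d|\le nd$, and $E_d$ contains all links once $d\ge m$.

> **Procedure** WFS-CH
> **Input:** a prioritized program $P$
> **Output:** $WFS^{ch}(P)$
>
> $Y:=R^0$;
> repeat
>> if $Cl(Y)$ is inconsistent then return $Lit$;
>> $d:=\lceil m/n\rceil$; $S:=SAFE_{E_d}$;
>> while $S\subseteq Y$ and $d<m$ do { $d:=2d$; $S:=SAFE_{E_d}$ };
>> if $S\subseteq Y$ then return $Cl(Y)$;
>> $Y:=Y\cup S$; update the closures and links
>
> **end** WFS-CH

**Proposition 2** *For dynamic and for static programs, WFS-CH computes $WFS^{ch}(P)$ in time $O(nm)$.*

**Proof:** *Correctness.* Every set added is $(ch,Y)$-safe, so $Y\subseteq Y^{ch}$ throughout by (A). This justifies returning $Lit$. When $Cl(Y)$ is returned, all links have been used, so $SAFE^{ch}(Y)\subseteq Y$. Then $Y=Y^{ch}$ by (B).

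*Cost of the updates.* The $n+1$ closures $Cl(Y)$ and $C_Y(t)$ only grow, and maintaining them costs $O(nm)$ in total. We store $\prec_Y$ in an $n\times n$ table. When a literal $a$ enters $C_Y(t)$, we inspect the occurrences of $a$ for new links from $t$. When $t\prec_Y r$ becomes true, we inspect the occurrences in $r$. For each $t$ this costs $O(m)$ over the whole run. When an occurrence closes, we delete its links, using doubly linked lists and pointers from the occurrence. Each possible link is inserted and deleted at most once. So all updates together cost $O(nm)$.

*Cost of the tests.* Call one execution of the outer loop a round. We always have $m\le nd$, so by Lemma 2 a test with parameter $d$ costs $O(nd)$. Since $d$ doubles, a whole round costs $O(nd)$ for its final value of $d$. This value is below $2m$, so the last round costs $O(nm)$. Every other round enlarges $Y$, so there are at most $n$ of them. Those ending with $d=\lceil m/n\rceil$ cost $O(m)$ each.

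Consider a round that enlarges $Y$ after at least one doubling. It ends with $S=SAFE_{E_d}\not\subseteq Y$, whereas $SAFE_{E_{d/2}}\subseteq Y$. Let $T$ be the greatest $E_d$-supported subset of $S$.

We claim that some $t\in T$ has more than $d/2$ links. Otherwise all links from $T$ belong to $E_{d/2}$. Then $T$ is $E_{d/2}$-supported and $Dom_{E_d}(S)\subseteq Dom_{E_{d/2}}(S)$. So $S$ is $E_{d/2}$-safe and hence contained in $Y$, a contradiction.

The set $T$ is $Y$-supported, so Lemma 1 gives $C_Y(t)\subseteq Cl(Y\cup S)$. The round therefore closes all occurrences linked from $t$, and there are more than $d/2$ of them. There are at most $m$ occurrences, and each closes at most once. Hence the final values of $d$ in all such rounds sum to at most $2m$, and these rounds cost $O(nm)$ together. $\square$

The unrestricted version is tractable as well.

**Proposition 3** *If $P$ has $k$ named rules, $WFS^{set}(P)$ can be computed in time $O((n+k^3)m)$. For dynamic programs this is $O(nm)$.*

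**Proof:** $Dom^{set}_Y(S)$ depends only on the named members of $S$. It can be found with one closure for each named rule and the closure $Cl(Y)$ for all other rules. Iterating $F^{set}_Y$ from $R$ gives a decreasing sequence with limit $SAFE^{set}(Y)$. The sequence becomes constant at most one step after its named part first repeats, hence within $k+2$ steps. So $SAFE^{set}(Y)$ can be computed in time $O((k+1)^2m)$.

Starting from $Y=R^0$, repeatedly add all rules not defeated by $Cl(R_{Cl(Y)})$. These rules form a safe set, and such a *cheap* step costs $O(m)$. Whenever a cheap step adds nothing, make an *expensive* step by adding $SAFE^{set}(Y)$. Stop if this adds nothing either. By (A) and (B) the final base is $Y^{set}$.

There are at most $n+1$ cheap steps. Suppose an expensive step adds no named rule. Then $Dom^{set}_Y(SAFE^{set}(Y))$ consists just of the rules defeated by $Cl(Y)$. So $SAFE^{set}(Y)$ is the set examined in the preceding cheap step, and the computation stops. Thus there are at most $k+1$ expensive steps, which gives the bound.

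A dynamic program contains at least $k^3$ instances of the transitivity schema, so $k^3\le n$. $\square$

The last step of this proof profits from the size of the schemata. Proposition 2 does not, since it also covers static orders with about $n^2$ pairs that are not counted in $m$. Its exponent is unlikely to be improved.

We use the following result of Williams (2005). Unless the Strong Exponential Time Hypothesis (SETH) fails, there is no $\varepsilon>0$ for which one can decide in time $N^{2-\varepsilon}\ell^{O(1)}$ whether given vectors $u_1,\dots,u_N,v_1,\dots,v_N\in\{0,1\}^\ell$ include an orthogonal pair $u_i,v_j$.

**Proposition 4** *Unless SETH fails, there is no $\varepsilon>0$ for which membership of an atom in $WFS^{ch}(P)$ can be decided in time $O(m^{2-\varepsilon})$ for static programs. This holds even if the order is given as a list of at most $n$ pairs.*

**Proof:** Take the rules
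$$\begin{array}{ll}
t_i:\ x_i\leftarrow not\ y & (1\le i\le N)\\
r:\ y\leftarrow not\ z\\
e_c\leftarrow x_i & (u_i[c]=0)\\
z\leftarrow \{e_c\mid v_j[c]=1\}\qquad & (1\le j\le N)
\end{array}$$
with $t_i\prec r$ for all $i$. The size is $O(N\ell)$. We have $z\in C_{Y_0}(t_i)$ iff $u_i$ is orthogonal to some $v_j$.

If there is such an $i$, then $\{t_i\}$ dominates $r$, the only rule for $y$. So $\{t_i\}$ is safe and $z$ is concluded.

If there is none, then $Cl(Y_0)=\emptyset$ and $Dom^{ch}_{Y_0}(S)=\emptyset$ for every $S$. If $z\notin Cl(R)$, then $z$ cannot be a conclusion. If $z\in Cl(R)$, then $Cl(R)$ defeats $r$ and every $t_i$, so $Y^{ch}=Y_0$ and nothing is concluded.

Hence $z\in WFS^{ch}(P)$ iff an orthogonal pair exists. $\square$

## 6. Relation to Answer Sets

Brewka calls an answer set $A$ *priority preserving* if every rule $r$ that is defeated by $A$ and satisfies $B^+(r)\subseteq A$ is also defeated by $Cl(R_A\setminus Dom^{pr}_{A,R_A}(r))$. He proves his semantics correct for these answer sets. In the program of Section 1, the unwanted answer set $\{a,c\}$ is priority preserving. Any semantics that derives $b$ there must therefore refer to a finer class. We extend his condition from rules to sets.

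**Definition 6** *An answer set $A$ is set preserving if every nonempty set $S$ of rules defeated by $A$ has a member defeated by $Cl(R\setminus Dom^{set}_{R_A}(S))$.*

For $S=\{r\}$ we have $R\setminus Dom^{set}_{R_A}(S)=R_A\setminus Dom^{pr}_{A,R_A}(r)$. So set preserving answer sets are priority preserving.

**Proposition 5** *$WFS^{set}(P)$, and hence $WFS^{ch}(P)$, is contained in every set preserving answer set.*

**Proof:** Let $A$ be set preserving and let $S=SAFE^{set}(R_A)$. Removing the members of $R_A$ from $S$ does not change $Dom^{set}_{R_A}(S)$. So $S\setminus R_A$ is a $(set,R_A)$-safe set of rules defeated by $A$. By Definition 6 it is empty. Now (B) gives $Y^{set}\subseteq R_A$, and thus $WFS^{set}(P)\subseteq A$. $\square$

Correctness also holds for a notion of preferred answer set that was defined independently of ours. We use the semantics of Wang, Zhou, and Lin (2000) in the formulation of Schaub and Wang (2003). The latter authors show that it includes the order preserving answer sets of Delgrande, Schaub, and Tompits (2003).

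**Definition 7** *Let $A$ be an answer set of a static program. Put $A_0=\emptyset$, and let $A_{i+1}$ be the set of heads of the rules that fire at $A_i$. A rule $r$ fires at $A_i$ if*

1. *$r\in R_A$ and $B^+(r)\subseteq A_i$, and*
2. *there is no $t\prec r$ such that $B^+(t)\subseteq A$, $h(t)\notin A_i$, and $A_i$ does not defeat $t$.*

*$A$ is W-preferred if $A=\bigcup_i A_i$.*

Call a rule $t$ *violated* in $A$ if $B^+(t)\subseteq A$ and $h(t)\notin A$. A violated rule is defeated by $A$, and $A$ is closed under all rules that are not violated.

**Proposition 6** *Every W-preferred answer set of a static program is set preserving.*

**Proof:** Let $A$ be W-preferred. Suppose $S$ is a nonempty set of rules defeated by $A$ such that $V=Cl(R\setminus Dom^{set}_{R_A}(S))$ defeats no member of $S$. We show $A_i\subseteq V$ by induction. This gives $A\subseteq V$, a contradiction.

Let $r$ fire at $A_i\subseteq V$, and suppose $r\in Dom^{set}_{R_A}(S)$. Then $Cl(R_A\cup S_{\prec r})$ defeats $r$, while $A$ does not. So $S_{\prec r}$ contains a violated rule $t$. By condition 2, $A_i$ defeats $t$. This is impossible, because $A_i\subseteq V$ and $t\in S$. Hence $r\notin Dom^{set}_{R_A}(S)$, and $B^+(r)\subseteq V$ yields $h(r)\in V$. $\square$

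For total orders our semantics do not merely approximate the preferred answer set.

**Proposition 7** *If a static program with a total order has a W-preferred answer set $A$, then $WFS^{ch}(P)=WFS^{set}(P)=A$.*

**Proof:** By Propositions 1, 5 and 6 it suffices to show $A\subseteq WFS^{ch}(P)$. For $a\in A$, let $\tau(a)$ be the least $i$ with $a\in A_{i+1}$. Choose a rule $g(a)$ with head $a$ that fires at $A_{\tau(a)}$, and put $G=\{g(a)\mid a\in A\}$. Then $G\subseteq R_A$ and $Cl(G)=A$.

If $\tau(a)<\tau(b)$, then $g(b)\prec g(a)$ would violate condition 2 for $g(a)$. By totality, $g(a)\prec g(b)$. Every $a\in B^+(g(b))$ satisfies $\tau(a)<\tau(b)$, so $G$ is $Y_0$-supported.

Let $t$ be violated, and choose $a\in A\cap B^-(t)$ with $\tau(a)$ minimal. Then $A_{\tau(a)}$ does not defeat $t$, so condition 2 excludes $t\prec g(a)$. Also $t\ne g(a)$, since $h(t)\notin A$. Thus $g(a)\prec t$ and $t\in Dom^{ch}_{Y_0}(G)$.

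It follows that $Cl(R\setminus Dom^{ch}_{Y_0}(G))\subseteq A$. So $G$ is safe, and $G\subseteq Y^{ch}$ by (A). $\square$

Finally we return to Brewka's question of which sets can be obtained by adding preferences. His answer was negative already for answer sets. For our semantics there is an exact characterization.

**Definition 8** *A consistent set of literals $X$ is a partial answer set of $R$ if, for $U=Cl(R_X)$, we have $X\subseteq U$ and $X=Cl(R_U)$.*

Answer sets are the case $X=U$. Without classical negation, partial answer sets are the sets of true atoms of the three-valued stable models of Przymusinski (1990).

**Proposition 8**

1. *For every prioritized program, $WFS^\sigma(P)$ is a partial answer set of $R$ whenever it is consistent.*
2. *For every partial answer set $X$ of a program $R$, there is a static order on $R$ for which $WFS^{ch}(P)=WFS^{set}(P)=X$. If the symbol $\prec$ does not occur in $R$, one may instead name all rules and add the order as facts, together with the two schemata. The conclusions are then $X$ and the resulting preference literals.*

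**Proof:** (1) Let $W=Cl(Y^\sigma)$ be consistent and let $U=Cl(R_W)$. By Definition 2 and Lemma 1, $Dom^\sigma_{Y^\sigma}(Y^\sigma)$ consists exactly of the rules defeated by $W$. Since $Y^\sigma$ is a fixpoint of $F^\sigma_{Y^\sigma}$, we get $Y^\sigma=R_U$, and so $W=Cl(R_U)$. It remains to show that $W$ defeats no rule of $Y^\sigma$, for then $Y^\sigma\subseteq R_W$ and $W\subseteq U$.

Suppose $W$ defeats $r_0\in Y^\sigma$, and put $T_0=Y^\sigma$. For $r\in Y^\sigma$, let $\rho(r)$ be the least $i$ with $r\in Y_i$. We construct rules $r_j\in Y^\sigma$ and sets $T_j\subseteq Y^\sigma$ such that $Cl(T_j)$ defeats $r_j$.

Given $r_j$ and $T_j$, note that $r_j$ is not strict, so $\rho(r_j)=i+1$ for some $i\ge0$. As $Y_{i+1}$ is $(\sigma,Y_i)$-safe, $T_j$ must contain a rule
$$r_{j+1}\in Dom^\sigma_{Y_i}(Y_{i+1})\subseteq Dom^{set}_{Y_i}(Y_{i+1}).$$
This rule is defeated by the closure of
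$$T_{j+1}=Y_i\cup\{t\in Y_{i+1}\mid t\prec_{Y_i}r_{j+1}\},$$
which continues the construction.

Since $r_{j+2}\in T_{j+1}$, we have $\rho(r_{j+2})\le\rho(r_j)$, and equality implies $r_{j+2}\prec_W r_{j+1}$. The values of $\rho$ at even indices are eventually constant, and so are those at odd indices. Hence $r_{j+2}\prec_W r_{j+1}$ for all large $j$. This is impossible in a finite strict partial order.

(2) Let $U=Cl(R_X)$ and $D=R\setminus R_X$. Since $X=Cl(R_U)$, there are rules $g_1,\dots,g_q\in R_U$ whose heads list $X$ without repetition and for which $B^+(g_i)\subseteq\{h(g_j)\mid j<i\}$. Let $G$ be the set of these rules. It is disjoint from $D$, because $X\subseteq U$. Order the rules by $g_1\prec\dots\prec g_q$ and by $g_i\prec r$ for all $i$ and all $r\in D$.

The set $G$ is $Y_0$-supported and $D\subseteq Dom^{ch}_{Y_0}(G)$. So $Cl(R\setminus Dom^{ch}_{Y_0}(G))\subseteq U$, and $U$ defeats no member of $G$. By (A), $X\subseteq WFS^{ch}(P)$.

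For the converse consider the base $R_U$. Only members of $G\subseteq R_U$ are preferred to any rule. Hence $Dom^{set}_{R_U}(S)=D$ for every $S$, and $SAFE^{set}(R_U)=R_U$. By (B), $WFS^{set}(P)\subseteq X$. Proposition 1 now gives both equalities.

In the dynamic version the added rules are strict and share no atoms with $R$. Their closure is consistent, and $\prec_Y$ is the above order for every base $Y$. So the same argument applies. $\square$

Part 1 shows that accepting a set of rules that defend one another never leads to conclusions that defeat an accepted rule, as long as the conclusions are consistent. This holds even for programs without answer sets.

## 7. Related Work and Conclusions

The closest earlier work is that of Brewka (1996), from whom we take the language, the notions of domination and safeness, and the question about sets, and that of Schaub and Wang (2002). Prakken and Sartor (1997) treat derived priorities through a least fixpoint over arguments, in which an argument is defended by arguments accepted earlier. Our safe sets may in addition defend themselves.

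Self-defence is the idea behind the admissible sets of Dung (1995). Those are not closed under union, because they may attack one another. In our setting the preference condition rules this out whenever the conclusions are consistent. Forming a greatest set of a suitable kind parallels the greatest unfounded set of Van Gelder, Ross, and Schlipf (1991). Dunne (2007) uses a similar elimination to find admissible sets in bipartite argumentation frameworks. The doubling and charging argument of Proposition 2 is adapted from Chatterjee and Henzinger (2012).

Šimko (2014) studies indirect conflicts between sets of rules in order to select preferred answer sets. Schaub and Wang (2003) show that every answer set is the unique W-preferred one for some order, and that a total order admits at most one. Propositions 7 and 8 show that these answer sets can be reached by a well-founded construction that is defined for all orders.

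Three limitations should be noted.

1. For static programs we have proved the quadratic bound only for $WFS^{ch}$. For dynamic programs the size includes the schema instances.
2. We do not claim correctness for the larger class of preferred answer sets of Brewka and Eiter (1999), for which Schaub and Wang (2002) state correctness of their weaker semantics.
3. The lower bound is conditional and concerns $WFS^{ch}$. It says nothing about well-founded semantics without preferences.

Letting sets of rules defeat less preferred rules thus does not force us to give up tractability. It makes every consistent answer set reachable through preferences, and it can be done in quadratic time, like the standard computation of the well-founded model without preferences (see Lonc & Truszczyński, 2001).
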